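\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\nv}{\mathsf v}
\newcommand{\ned}{\mathsf e}

\title{A Central Limit Theorem for Optimal Cuts of Sparse Weighted Networks with Positive Semidefinite Connectivity}
\author{Claude}
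\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many community detection methods optimize a within-group edge count over partitions of a network. Judging the result requires the distribution of the optimized value, and little is known about this distribution when the average degree is bounded. We prove a central limit theorem for the disassortative criteria, which minimize a nonnegative combination of the two within-group edge weights. It holds at every fixed average degree, in every weighted stochastic block model with a positive semidefinite connectivity matrix. The weights are independent and positive, with finite variance. Their law must have a component, which may be arbitrarily small, whose density is positive between zero and the largest possible weight. In particular, the weighted maximum cut and maximum bisection of a sparse Erd\H{o}s--R\'enyi graph are asymptotically normal. A version for signed weights covers the ground state energy of the Viana--Bray spin glass with Gaussian couplings. Under a fourth moment condition we also obtain a nondegenerate normal limit for the UBSea statistic $Z_w$ minimized at prescribed group sizes. The proof uses no decay of correlations. An example shows that the density condition cannot be removed from the general theorem.
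\end{abstract}

\section{Introduction}

Dividing the nodes of a network into groups is one of the basic problems of network analysis. The usual statistical setting is the Stochastic Block Model (SBM) of \citet{HLL}, in which the probability of an edge depends on the blocks of its endpoints. Two groups may be assortative, with most edges inside the groups, or disassortative, with most edges between them. They may also form a core and a periphery. Methods of modularity type \citep{Newman} look for such structure by optimizing a function of the within-group edge counts $R_1$ and $R_2$.

\citet{LC} placed the three patterns in one framework, called UBSea. They consider combinations $aR_1+bR_2$, standardize them under random permutation of the labels, and optimize over partitions. Disassortative groups are found by minimizing their statistic $Z_w$, which comes from two-sample testing \citep{CCS}. They argue that several patterns can be present in one network, and that one should ask which of them are significant. The standardization does not answer this question, because it refers to a partition fixed in advance. Once the partition is optimized, a sparse network without any structure also obtains a large score \citep{GSA}. What is needed is the distribution of the optimum.

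Earlier work on optimized edge counts falls into three groups. The first concerns networks whose degrees grow. There the optimizer is consistent under a block model \citep{BC,ZLZ,LC}. In dense networks, partition summaries are close to their population versions without any block model; see \citet{Choi} for bipartite networks, and \citet{BK}, \citet{He} and \citet{BW} for the maximum cut.

The second group gives laws of large numbers at bounded degree. Building on the interpolation method \citep{GT02,FL}, \citet{BGT} proved that the maximum cut of a sparse Erd\H{o}s--R\'enyi graph on $N$ nodes, divided by $N$, converges. Extensions cover prescribed degrees \citep{Salez} and bisections \citep{Huang}, and \citet{DMS} found the asymptotics of these constants for large degree. Concentration inequalities bound the fluctuations by $O(\sqrt N)$, but do not identify their law.

The third group gives limit distributions. \citet{Pittel} treated the independence number of a subcritical random graph, and \citet{GKSS} treated the matching number at every degree. \citet{Cao} proved a general central limit theorem for weighted optimization problems whose solutions can be approximated locally, with applications to matchings and edge covers. \citet{GT04} described the fluctuations of the diluted spin glass of \citet{VB} in its high temperature region. For fully connected Gaussian spin glasses in an external field, normality is known at all temperatures \citep{CDP,CHL}, by arguments that rest on the Parisi formula. These methods do not reach optimal cuts of sparse graphs, for which statistical physics predicts many distant near-optimal partitions and long-range dependence \citep{ZB}. To our knowledge, no limit distribution for such a cut was known at general bounded degree.

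We show that the limit is normal for weighted networks. The result holds for all $a,b\ge0$, at every fixed degree, under two main conditions. The connectivity matrix must be positive semidefinite. This is a natural null hypothesis for a disassortative criterion, since it allows both degree heterogeneity and assortative communities. The weight law must have a density component that reaches down to zero. This allows, for example, a network in which 99\% of the edges have weight one and the others have uniform weights on $(0,1)$. Exactly unweighted graphs are not covered, and for them the general statement is false.

The proof has two parts. First, we show that all near-optimal partitions have the same edge costs on average over each local configuration. To see this we perturb the weights by $\theta$ times a local function of the graph. The minimum is concave in $\theta$, and the claim amounts to the absence of a corner at $\theta=0$. We let the perturbation depend only on a thin random subgraph whose components are small. Interpolating the other edges then compares the perturbations $+\theta$ and $-\theta$ with a perturbation that has an independent sign on each component. The density condition makes the last one negligible to first order. Second, we show that the absence of corners forces the optimum to be a linear function of weighted tree counts, up to $o(\sqrt N)$.

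Several ingredients are borrowed. Our interpolation inequality is a weighted form of those of \citet{BGT} and \citet{Salez}. Differentiability is obtained from two opposite convexity properties in the study of the Parisi formula \citep{Tal,Pan}. The orthogonal expansion of a graph statistic is that of \citet{Janson}, and the principle that symmetry and small total influence leave only small subgraphs in the expansion appears in \citet{Friedgut}. The new steps are the thinning argument and its use to remove the disconnected terms of the expansion.

Section~\ref{sec:theory} states the model and the results. Section~\ref{sec:cases} explores special cases, and Section~\ref{sec:disc} discusses what remains open. The proofs are in Section~\ref{sec:proofs}. Appendix~\ref{app} treats unweighted networks.

\section{Statistics and theory}\label{sec:theory}

\subsection{Revisit the edge-count statistics}

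There are $K$ blocks. The block labels $c_1,\dots,c_N$ are deterministic, and the proportion of nodes in block $k$ tends to $\pi_k>0$. Fix a nonzero symmetric $K\times K$ matrix $B$ with nonnegative entries, and a probability measure $\mu$ on $\R$ with $\mu(\{0\})=0$. Independently for each pair $e=\{i,j\}$, let
\begin{equation}\label{model}
A_e\sim(1-p_e)\delta_0+p_e\mu,\qquad p_e=B_{c_ic_j}/N .
\end{equation}
Let $G$ be the graph of pairs with $A_e\neq0$, and $|G|$ its number of edges. Its average degree tends to $d=\pi^\top B\pi$. Write $W=\sum_eA_e$ and $Q=\sum_eA_e^2$.

A vector $x\in\{0,1\}^N$ divides the nodes into two \emph{groups}, of sizes $m_x=\sum_ix_i$ and $n_x=N-m_x$. The groups need not be related to the blocks. The within-group weights are
\[
R_1(x)=\sum_{i<j}A_{ij}x_ix_j,\qquad R_2(x)=\sum_{i<j}A_{ij}(1-x_i)(1-x_j).
\]
For constants $a$ and $b$, put
\[
\tilde R(x)=aR_1(x)+bR_2(x)=\sum_eA_e\ell_e(x),\qquad \ell_{ij}(x)=a\,x_ix_j+b\,(1-x_i)(1-x_j).
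\]
Let $J_N\subset\{0,\dots,N\}$ be an interval whose endpoints, divided by $N$, tend to $r_1\le r_2$, where $r_1<1$ and $r_2>0$. Our main object is
\begin{equation}\label{LN}
L_N=\min\{\tilde R(x):m_x\in J_N\}.
\end{equation}
This covers free group sizes as well as prescribed ones. For $a=b=1$ and free sizes, $W-L_N$ is the maximum cut.

For a weighted network, the statistic $Z_w$ takes the form
\begin{equation}\label{Zw}
Z_w(x)=\left\{\frac{(m_x-1)(n_x-1)N(N-3)}{m_xn_x(N-1)(N-2)}\right\}^{1/2}
\frac{\frac{N-1}{m_x-1}R_1(x)+\frac{N-1}{n_x-1}R_2(x)-W}{\sqrt{Q'}},
\end{equation}
where
\[
Q'=Q-\frac{1}{N-2}\sum_i\Big(\sum_jA_{ij}\Big)^2+\frac{2W^2}{(N-1)(N-2)} .
\]
When all weights equal one, this is the statistic of \citet{LC}.

We use the following conditions.
\begin{itemize}
\item[(C1)] $\int w^2\,d\mu<\infty$. The absolutely continuous part of $\mu$ has a density $\rho$ that is positive almost everywhere on $I$, the smallest interval containing $0$ and the support of $\mu$.
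\item[(C2)] $B$ is positive semidefinite.
\item[(C3)] Either (i) $\mu$ is carried by $(0,\infty)$ and $a,b\ge0$, or (ii) $a=b>0$ and $\mu((t,\infty))\ge\mu((-\infty,-t))$ for all $t>0$.
\end{itemize}
Condition (C1) allows atoms and requires no smoothness of $\rho$. We fix a Borel set $\cS\subset I\setminus\{0\}$, of full Lebesgue measure in $I$, on which $d\mu=\rho\,dw$ and $0<\rho<\infty$.

\subsection{Analysis of near-optimal partitions}

A \emph{pattern} is a triple $(T,e_0,h)$. Here $T$ is a finite tree with a block label on each node, $e_0$ is an edge of $T$, and $h$ is a bounded Borel function on $\R^{E(T)}$ that vanishes unless its $e_0$ coordinate lies in $\cS$. For an array $y=(y_e)$, define
\begin{equation}\label{freq}
F_N(y)=\frac1N\sum_\phi h(A_\phi)\,y_{\phi(e_0)},\qquad A_\phi=(A_{\phi(e)})_{e\in E(T)},
\end{equation}
where $\phi$ runs over the label-preserving embeddings of $T$ in $G$. For $a=b=1$, the quantity $F_N(\ell(x))$ measures how often an edge in a given local configuration is left uncut by $x$.

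\begin{theorem}[Local frequencies]\label{thm:local}
Assume (C1)--(C3). Then $L_N/N$ converges in probability to a constant $\lambda$. For every pattern there is a constant $F$ with the following property. If $x_N$ are random partitions such that
\begin{equation}\label{near}
\dist(m_{x_N}/N,[r_1,r_2])\to0\quad\text{and}\quad \tilde R(x_N)/N\to\lambda\quad\text{in probability},
\end{equation}
then $F_N(\ell(x_N))\to F$ in probability.
\end{theorem}

The theorem does not say that near-optimal partitions are close to one another, or that the status of an edge is determined by its neighborhood.

\subsection{Normality results}

The next theorem converts convergence of local frequencies into normality. It holds for every $B$ and is not tied to one criterion. We write $\partial_ef$ for the partial derivative of $f$ in $A_e$ where it exists, set $\partial_ef=0$ elsewhere, and put $\partial f=(\partial_ef)_e$.

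\begin{theorem}[Criterion for normality]\label{thm:crit}
Assume (C1). Let $f_N(A)$ be invariant under label-preserving permutations of the nodes, and Lipschitz in each $A_e$ with a constant independent of $N$ and $e$. Suppose that, for every pattern, $F_N(\partial f_N)$ converges in probability to a constant. Let $g\in L^2(\mu)$ with $g(0)=0$, and put $\tilde f_N=f_N+\sum_eg(A_e)$. Then there is $\sigma^2\ge0$ such that
\[
\frac{\Var\tilde f_N}{N}\to\sigma^2,\qquad \frac{\tilde f_N-\E\tilde f_N}{\sqrt N}\Rightarrow\mathcal N(0,\sigma^2).
\]
\end{theorem}

Together, the two theorems give our main result.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Assume (C1)--(C3). There is $\sigma^2\ge0$ such that
\[
\frac{\Var L_N}{N}\to\sigma^2,\qquad\frac{L_N-\E L_N}{\sqrt N}\Rightarrow\mathcal N(0,\sigma^2).
\]
Under (C3)(i) we have $\sigma^2\ge2\lambda^2/d$. The two limits also hold, each with its own variance, for every fixed linear combination of $L_N$ and $W$.
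\end{theorem}

\begin{theorem}[The minimized UBSea statistic]\label{thm:zw}
Assume (C1) and (C2), and suppose that the weights are positive with $\int w^4d\mu<\infty$. There is a positive continuous function $\zeta$ on $(0,1)$ for which the following hold.
\begin{itemize}
\item[(a)] Let $m_N/N\to r\in(0,1)$ and $\hat Z_N=\min\{Z_w(x):m_x=m_N\}$. There are constants $z_N$ and $s^2>0$ such that
\[
z_N/\sqrt N\to-\zeta(r),\qquad \hat Z_N-z_N\Rightarrow\mathcal N(0,s^2).
\]
\item[(b)] Let $0<r_0<1/2$, and suppose that $\zeta$ has a unique maximizer $r$ on $[r_0,1/2]$. Then the same conclusion holds for $\hat Z_N=\min\{Z_w(x):r_0N\le m_x\le(1-r_0)N\}$.
\end{itemize}
\end{theorem}

Thus optimization shifts $Z_w$ by a deterministic amount of order $\sqrt N$ and leaves normal fluctuations of order one.

\begin{remark}
The proof identifies the source of the fluctuations. For every $\varepsilon>0$, a fixed finite linear combination of standardized weighted tree counts is within $\varepsilon$ of $(L_N-\E L_N)/\sqrt N$ in $L^2$ for all large $N$; see Section~\ref{sec:pcrit}.
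\end{remark}

\section{Exploration of special cases}\label{sec:cases}

\begin{corollary}\label{cor:er}
Let $G$ be an Erd\H{o}s--R\'enyi graph with edge probability $d/N$, for any fixed $d>0$, with independent weights whose law satisfies (C1). Each of the following, centered at its mean and divided by $\sqrt N$, converges to a normal law with positive variance:
\begin{itemize}
\item[(a)] the maximum cut, if the weights are positive;
\item[(b)] the maximum bisection, if the weights are positive;
\item[(c)] the Viana--Bray ground state energy $\max_{s\in\{\pm1\}^N}\sum_{i<j}A_{ij}s_is_j$, if $\mu$ is symmetric.
\end{itemize}
\end{corollary}

Parts (a) and (b) apply to exponential, lognormal and $\mathrm{Uniform}(0,1)$ weights. They also apply to
$\mu=(1-\varepsilon)\delta_1+\varepsilon\,\mathrm{Uniform}(0,1)$
for every fixed $\varepsilon\in(0,1]$. Part (c) applies to centered Gaussian weights.

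Condition (C2) holds for $B_{kl}=\vartheta_k\vartheta_l$, which describes degree heterogeneity without communities. It holds for assortative planted partition models with any number of communities, and for their degree-corrected versions with finitely many degree values. For $K=2$ it reads $B_{11}B_{22}\ge B_{12}^2$. This includes all assortative models and part of the core-periphery region.

If $\mu$ is symmetric and $a=b>0$, replacing $A$ by $-A$ shows that Theorem~\ref{thm:clt} also holds for the maximum of $\tilde R$, which is the assortative criterion for a signed network.

Finally, consider a directed network with independent arcs of probability $B_{c_ic_j}/N$, where $B$ need not be symmetric. Then $R_1$ and $R_2$ depend only on $A+A^\top$. This matrix can be coupled with model \eqref{model} for $B+B^\top$ so that each pair disagrees with probability $O(N^{-2})$, and the total weight of the disagreements is bounded in $L^2$. Hence Theorem~\ref{thm:clt} holds for directed networks with $B+B^\top$ in place of $B$.

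\section{Conclusion and discussion}\label{sec:disc}

We have shown that optimized disassortative edge counts have normal fluctuations at every bounded degree, provided the connectivity matrix is positive semidefinite and the weight law satisfies (C1). The proof does not compute the limit $\lambda$ and does not describe the optimal partition.

Four questions remain open. First, we do not treat assortative criteria with positive weights, or block models with a negative eigenvalue, since the interpolation inequality is not available there. Under (C1), Theorem~\ref{thm:crit} shows that convergence of local frequencies would suffice in both cases. Second, we do not settle the maximum cut of an exactly unweighted graph. Appendix~\ref{app} shows that a proof would have to use more than the general form \eqref{LN}. Third, we do not verify the uniqueness assumption of Theorem~\ref{thm:zw}(b). Fourth, the centering is the mean. We do not know whether $\E L_N=N\lambda+o(\sqrt N)$, so the mean and variance must be simulated under the null model before the limit can be used in a test.

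\section{Proofs for local frequencies and normality}\label{sec:proofs}

Throughout, $C$ denotes a constant independent of $N$, and $\nv(H)$ and $\ned(H)$ are the numbers of nodes and edges of a graph $H$. We use two elementary facts.

\emph{Counting.} The expected number of copies of a fixed graph $H$ in $G$ is $O(N^{\nv(H)-\ned(H)})$. The exponent is at most the number of components of $H$, with equality only for forests. Applying this to unions of copies gives three consequences for fixed trees. The number of copies, divided by $N$, has bounded moments of every order. The expected number of pairs of copies that share a node is $O(N)$. For bounded $h$, the average $N^{-1}\sum_\phi h(A_\phi)$ converges in probability to a constant.

\emph{Repair.} Let $a,b\ge0$, and suppose a group has at least $\kappa N$ nodes. Moving its $t$ nodes of smallest $\sum_j|A_{ij}|$ to the other group changes $\tilde R$ by at most
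\begin{equation}\label{repair}
\frac{2\max(a,b)\,t}{\kappa N}\sum_e|A_e| .
\end{equation}

\subsection{Two lemmas}

Let $\mathcal H_0$ be any real function on $\{0,1\}^N$, and let $\Lambda$ be a symmetric $N\times N$ matrix with nonnegative entries. On each ordered pair $(i,j)$, including $i=j$, place an independent Poisson$(\Lambda_{ij}/2)$ number of edges, with independent weights of law $\mu$. Put
\[
\mathcal H(x)=\mathcal H_0(x)+\sum_{\text{edges }(i,j,w)}w\,\ell_{ij}(x),\qquad\Psi(\Lambda)=\E\min_x\mathcal H(x).
\]

\begin{lemma}[Interpolation]\label{lem:interp}
Assume (C3) and $\int|w|\,d\mu<\infty$. If $\Lambda'-\Lambda$ is positive semidefinite, then
\[
\Psi(\Lambda')\ge\Psi(\Lambda)-C\,\one^\top(\Lambda'-\Lambda)\one,
\]
where $C$ depends only on $a$ and $\mu$.
\end{lemma}

\begin{proof}
Along the segment from $\Lambda$ to $\Lambda'$, the derivative of $\Psi$ is $\frac12\sum_{i,j}(\Lambda'-\Lambda)_{ij}\,\E\Gamma_{ij}$, where
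\[
\Gamma_{ij}=\int\min_x\{\Delta(x)+w\ell_{ij}(x)\}\,\mu(dw),\qquad\Delta=\mathcal H-\min\mathcal H .
\]
It is enough to show that $\Gamma+C\one\one^\top$ is always positive semidefinite.

In case (i), the minimum is nonnegative. Integrating the indicator that it exceeds $t$ shows that it equals
\[
\int_0^\infty\prod_{x:\Delta(x)\le t}\Big[1\{wa>t-\Delta(x)\}\,x_ix_j+1\{wb>t-\Delta(x)\}\,(1-x_i)(1-x_j)\Big]dt .
\]
Each factor is a positive semidefinite matrix in $(i,j)$. By the Schur product theorem, so is $\Gamma$.

In case (ii), rescale the weights so that $a=b=1$. Let $S^t_{ij}$ indicate that $x_i=x_j$ for all $x$ with $\Delta(x)\le t$, and let $O^t_{ij}$ indicate that $x_i\ne x_j$ for all such $x$. The minimum equals $\int_0^wS^t_{ij}\,dt$ if $w>0$, and $w+\int_0^{|w|}O^t_{ij}\,dt$ if $w<0$. With $\mu_+(t)=\mu((t,\infty))$ and $\mu_-(t)=\mu((-\infty,-t))$, we get
\[
\Gamma+\Big(\int_0^\infty\mu_-(t)\,dt\Big)\one\one^\top=\int_0^\infty\big[\{\mu_+(t)-\mu_-(t)\}S^t+\mu_-(t)(S^t+O^t)\big]dt .
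\]
Both $S^t$ and $S^t+O^t$ are matrices of equivalence relations, so they are positive semidefinite.
\end{proof}

\begin{lemma}[Symmetric shifts]\label{lem:shift}
Let $V:\R^k\to\R^k$ be bounded and Borel, with $V_j(w)=0$ whenever $w_j\notin\cS$. As $\theta\downarrow0$,
\[
\sup_\psi\left|\int\{\psi(w+\theta V(w))+\psi(w-\theta V(w))-2\psi(w)\}\,\mu^{\otimes k}(dw)\right|=o(\theta),
\]
where $\psi$ ranges over functions that are $1$-Lipschitz for the $\ell^1$ norm.
\end{lemma}

\begin{proof}
Rounding each coordinate of $V$ towards zero to a multiple of $\varepsilon$ changes the integral by at most $2k\varepsilon\theta$. So we may assume that $V$ takes finitely many values.

Fix a value $v\ne0$ and let $U=\{j:v_j\ne0\}$. On $\{V=v\}$ we have $w_j\in\cS$ for all $j\in U$. The restriction of $\mu^{\otimes k}$ to this set therefore has an integrable density $\varphi$ with respect to $\mathfrak m=\mathrm{Leb}^{\otimes U}\otimes\mu^{\otimes U^c}$. The measure $\mathfrak m$ is invariant under translation by $\theta v$. Hence the contribution of $\{V=v\}$ equals
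\[
\int\{\varphi(w)-\varphi(w+\theta v)\}\{\psi(w+\theta v)-\psi(w)\}\,\mathfrak m(dw).
\]
Its absolute value is at most $\theta\|v\|_1\|\varphi-\varphi(\cdot+\theta v)\|_{L^1(\mathfrak m)}$. This is $o(\theta)$ because translation is continuous in $L^1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\paragraph{Step I: a perturbation carried by small components.}
We first replace the size constraint by the penalty
\[
\pen(x)=C_0\dist(m_x,[r_1N,r_2N]).
\]
If $m_x\notin J_N$ and $N$ is large, the group that is too large has at least $\frac12\min(r_2,1-r_1)N$ nodes. Also, $N^{-1}\sum_e|A_e|$ converges in probability. By \eqref{repair}, a large enough constant $C_0$ therefore gives
\begin{equation}\label{pen}
\min_x\{\tilde R(x)+\pen(x)\}=L_N+o_P(N).
\end{equation}

Fix $\delta\in(0,1)$ with $\delta\max B_{kl}<1$. Independently of $(A,x_N)$, color each edge of $G$ red with probability $\delta$ and blue otherwise. Let $\cR_N$ be the red graph on all $N$ nodes, with its block labels and without its weights. It converges locally to a subcritical multitype branching process \citep[see][]{BJR}. We use two standard consequences.
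\begin{itemize}
\item[(R1)] For each labeled tree $\tau$, the number of components isomorphic to $\tau$, divided by $N$, converges in $L^1$ to a constant $\nu_\tau$.
\item[(R2)] The expected number of nodes and edges of $\cR_N$ outside tree components with at most $M$ nodes is at most $\varepsilon_MN+o(N)$, where $\varepsilon_M\to0$ as $M\to\infty$.
\end{itemize}

Fix a pattern $(T,e_0,h)$ and an integer $M$. Call a red component \emph{small} if it is a tree with at most $M$ nodes. For a red edge $e$ in a small component, put
\[
V_e=\delta^{-\ned(T)}\sum_{\phi:\ \phi(e_0)=e}h(A_\phi),
\]
where $\phi$ runs over label-preserving embeddings of $T$ in that component. Put $V_e=0$ for all other pairs. Then $V_e$ is bounded, depends only on the weighted red component of $e$, and vanishes unless $A_e\in\cS$. Let $F_N^M(x)=N^{-1}\sum_eV_e\ell_e(x)$. We claim that
\begin{equation}\label{trunc}
\lim_{M\to\infty}\limsup_{N\to\infty}\E\big|F_N^M(x_N)-F_N(\ell(x_N))\big|=0 .
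\end{equation}
Consider first the sum without the restriction to small components. Its conditional mean given $(A,x_N)$ is $F_N(\ell(x_N))$. Its conditional variance is at most $CN^{-2}$ times the number of pairs of copies of $T$ that share an edge, and so has expectation $O(1/N)$. The unrestricted coefficients satisfy $\E\sum_eV_e^2=O(N)$. By (R2) and the Cauchy--Schwarz inequality, imposing the restriction costs at most $C\sqrt{\varepsilon_M}+o(1)$ in $L^1$. This proves \eqref{trunc}.

For $|\theta|\le1$, define
\[
L_N^\circ(\theta)=\min_x\Big\{\sum_e(A_e+\theta V_e)\ell_e(x)+\pen(x)\Big\}.
\]
Deleting an edge $e$ changes at most $2M$ of the coefficients $V_{e'}$, so it changes $L_N^\circ(\theta)$ by at most $C(1+|A_e|)$. The Efron--Stein inequality gives
\begin{equation}\label{conc}
\Var L_N^\circ(\theta)=O(N).
\end{equation}
Let $\underline\lambda(\theta)$ and $\overline\lambda(\theta)$ be the lower and upper limits of $\E L_N^\circ(\theta)/N$. Both are finite.

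\paragraph{Step II: there is no corner at zero.}
We prove that, for $0\le\theta\le1$,
\begin{equation}\label{key}
\frac{\underline\lambda(\theta)+\underline\lambda(-\theta)}2\ \ge\ \overline\lambda(0)-\theta\,\eta(\theta),\qquad\text{where }\lim_{\theta\downarrow0}\eta(\theta)=0 .
\end{equation}

Let $\cR$ be a graph with block labels on $n$ nodes, and let $s$ assign a sign in $\{-1,0,1\}$ to each component. Give its edges independent weights of law $\mu$, and add $s\theta V$ to the weights of each small component. Then add Poisson blue edges as in Lemma~\ref{lem:interp}, with $\Lambda_{ij}=(1-\delta)B_{c_ic_j}/n$. Let $\cL(\cR,s)$ be the expected penalized minimum for the resulting network. It has three properties.
\begin{itemize}
\item[(P1)] It depends only on the isomorphism class of the labeled and signed graph.
\item[(P2)] Deleting components with $t$ nodes and edges in total changes it by at most $Ct$. Indeed, the deleted red edges and the blue edges at the deleted nodes have expected absolute weight at most $Ct$. The penalty changes by at most $C_0t$. The change of $n$ in $\Lambda$ adds at most $Ct$ blue edges in expectation.
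\item[(P3)] For a constant sign $s$, we have $\E L_n^\circ(s\theta)=\E\cL(\cR_n,s)+O(1)$. Indeed, given the red graph, the blue indicator of a pair that is not red can be coupled with its Poisson count with expected discrepancy $O(n^{-2})$. The expected number of Poisson edges on loops and red pairs is $O(1)$. The coefficients $V_e$ do not depend on blue edges.
\end{itemize}

Fix two large integers $n_+$ and $n_-$, and let $N\to\infty$. Take $\lfloor N/(2n_+)\rfloor$ independent copies of $\cR_{n_+}$ with sign $+1$, and $\lfloor N/(2n_-)\rfloor$ independent copies of $\cR_{n_-}$ with sign $-1$. Call these copies tiles. Let $(\cR',s')$ be their disjoint union, which has $N'=N-O(1)$ nodes. Below, $\epsilon$ denotes quantities that do not depend on $N$ and tend to zero as $n_+,n_-\to\infty$.

Let $\Pi$ be the orthogonal projection that averages over each tile. Placing blue edges separately in each tile, or across the whole union, corresponds to
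\[
\Lambda'_{ij}=(1-\delta)B_{c_ic_j}\Pi_{ij}\qquad\text{or}\qquad\Lambda_{ij}=(1-\delta)B_{c_ic_j}/N'.
\]
The matrix $\Pi-\one\one^\top/N'$ is an orthogonal projection. By (C2) and the Schur product theorem, $\Lambda'-\Lambda$ is positive semidefinite. The block proportions of each tile are close to $\pi$, so $\one^\top(\Lambda'-\Lambda)\one\le\epsilon N$. Moreover, the penalty of the union is at most the sum of the penalties of the tiles.

Apply Lemma~\ref{lem:interp} conditionally on the weighted red graph, with the perturbed red edges and the penalty of the union in $\mathcal H_0$. With (P3), this gives
\begin{equation}\label{tile}
\frac{\E L^\circ_{n_+}(\theta)}{2n_+}+\frac{\E L^\circ_{n_-}(-\theta)}{2n_-}\ \ge\ \limsup_{N\to\infty}\frac{\E\cL(\cR',s')}{N}-\epsilon .
\end{equation}

Next give the components of $\cR_N$ independent uniform signs $s\in\{\pm1\}$. By (R1), the number of components of type $\tau$ with a given sign, divided by $N$, tends to $\nu_\tau/2$ in $L^1$. For $(\cR',s')$, the law of large numbers for the tiles and (R1) give the same limit when first $N\to\infty$ and then $n_\pm\to\infty$. By (R2), finitely many types account for all but an arbitrarily small fraction of the nodes and edges of both graphs. Hence the two signed graphs become isomorphic after deleting components of expected total size at most $\epsilon N+o(N)$. By (P1) and (P2),
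\begin{equation}\label{match}
|\E\cL(\cR',s')-\E\cL(\cR_N,s)|\le\epsilon N+o(N).
\end{equation}

Finally, condition on $\cR_N$ and change the signs to zero, one small component at a time. Average the minimum over everything except the weights and the sign of the current component. The result is a $\max(a,b)$-Lipschitz function of the perturbed weights of that component. Lemma~\ref{lem:shift} therefore bounds the effect of this change by $\theta\eta(\theta)$, with $\eta(\theta)\to0$. One function $\eta$ serves for all components, because there are finitely many types of small component. Thus
\begin{equation}\label{lind}
|\E\cL(\cR_N,s)-\E\cL(\cR_N,0)|\le N\theta\eta(\theta).
\end{equation}
Combine \eqref{tile}, \eqref{match}, \eqref{lind} and (P3). Letting $n_+$ and $n_-$ tend to infinity along sequences that attain the two lower limits gives \eqref{key}.

\paragraph{Step III: conclusion.}
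Taking $\theta=0$ in \eqref{key} shows that $\lambda=\lim\E L^\circ_N(0)/N$ exists. By \eqref{pen} and \eqref{conc}, $L_N/N\to\lambda$ in probability.

Let $x_N$ satisfy \eqref{near}, and let $\theta>0$. Evaluating the perturbed criterion at $x_N$ gives
\[
L_N^\circ(\pm\theta)/N\le\lambda\pm\theta F_N^M(x_N)+o_P(1).
\]
By \eqref{conc}, the left side is at least $\underline\lambda(\pm\theta)-o_P(1)$. Therefore
\[
\frac{\underline\lambda(\theta)-\lambda}{\theta}-o_P(1)\ \le\ F_N^M(x_N)\ \le\ \frac{\lambda-\underline\lambda(-\theta)}{\theta}+o_P(1).
\]
The two endpoints are deterministic and do not depend on the choice of $x_N$. By \eqref{key}, the upper one exceeds the lower one by at most $2\eta(\theta)$. Letting $\theta\downarrow0$ shows that $F_N^M(x_N)$ converges in probability to a constant $F^M$ that does not depend on $x_N$. By \eqref{trunc}, the constants $F^M$ form a Cauchy sequence, and $F_N(\ell(x_N))$ converges in probability to their limit. \qed

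\subsection{Proof of Theorem~\ref{thm:crit}}\label{sec:pcrit}

Write $f=f_N$, and let $\E_e$ denote expectation over $A_e$ alone.

\paragraph{Step I: reduction to finitely many graphs.}
Take increasingly fine finite partitions $\mathcal P_t$ of $\R$ that generate the Borel sets. Orthonormalizing the indicators of their cells gives a basis $h_0=1,h_1,h_2,\dots$ of $L^2(\mu)$ that consists of bounded functions. For each $t$, an initial segment of this basis spans the $\mathcal P_t$-measurable functions. Put $\xi_e=1\{A_e\ne0\}$ and
\[
\chi_{e,0}=\xi_e-p_e,\qquad\chi_{e,j}=\xi_eh_j(A_e)\quad(j\ge1).
\]
If $p_e>0$, these functions and the constant form an orthogonal basis for functions of $A_e$.

A \emph{decorated graph} $H$ is a nonempty finite graph without isolated nodes, with a block label on each node and an index $j(e)\ge0$ on each edge. We identify isomorphic decorated graphs, and exclude edges between labels $k,l$ with $B_{kl}=0$. For a copy $H'$ of $H$ in the complete graph on the $N$ nodes, let $\chi_{H'}=\prod_{e\in H'}\chi_{e,j(e)}$. The variance of $\sum_{H'}\chi_{H'}$ is asymptotic to a positive constant times $N^{\nv(H)-\ned(H)}$. Let $X_H$ be this sum divided by its standard deviation.

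By invariance, $\beta_H=\E[f\chi_{H'}]$ does not depend on the copy. Hence we have the orthonormal expansion
\begin{equation}\label{expand}
\frac{f-\E f}{\sqrt N}=\sum_H\alpha_{H,N}X_H,\qquad\alpha_{H,N}=(c_H+o(1))\,N^{(\nv(H)+\ned(H)-1)/2}\beta_H,
\end{equation}
with constants $c_H>0$.

In the expansion of $f$, the terms that involve a given pair $e$ have total squared norm $\E(f-\E_ef)^2\le C\E A_e^2\le C/N$. Summing over $e$ gives
\[
\sum_H\ned(H)\,\alpha_{H,N}^2\le C.
\]
Now consider the terms in which $e$ carries an index beyond the segment for $\mathcal P_t$. Their total squared norm is the expected conditional variance of $f$ given the other weights, $\xi_e$ and the cell of $A_e$. This is at most $Cp_e\int(w-\E_\mu[w\mid\mathcal P_t])^2d\mu$, and the integral tends to zero as $t\to\infty$. Summing over $e$ again, we find that for every $\varepsilon>0$ there is a finite family $\mathcal F$ of decorated graphs with
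\begin{equation}\label{tight}
\sup_N\sum_{H\notin\mathcal F}\alpha_{H,N}^2\le\varepsilon .
\end{equation}

\paragraph{Step II: only trees contribute.}
We show that $\alpha_{H,N}$ converges for every $H$, and that the limit is zero unless $H$ is a tree.

Fix an edge $e$ of $H'$. Subtracting from $f$ its value at $A_e=0$ does not change $\beta_H$. The Lipschitz property then gives $|\beta_H|\le C\,\E|A_e\chi_{H'}|\le CN^{-\ned(H)}$. So $\alpha_{H,N}\to0$ if $\nv(H)\le\ned(H)$.

Otherwise $H$ has a component $T$ that is a tree. Write $H=T\sqcup H_1$, where $H_1$ may be empty. Independently of $A$, choose a set $U$ that contains a uniformly random half (rounded down) of each block. Put
\[
Y=\frac1N\sum_\phi\prod_{e\in E(T)}\chi_{\phi(e),j(e)},
\]
where $\phi$ now runs over all label-preserving injections of the nodes of $T$ into $U$. Let $X'$ be the sum of $\chi_{H_1'}$ over the copies of $H_1$ outside $U$, normalized to have variance one. If $H_1$ is empty, let $X'=1$. Every term of $YX'$ comes from a copy of $H$. Counting the terms and using $\ned(T)=\nv(T)-1$, we get from \eqref{expand} that
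\begin{equation}\label{alphaY}
\alpha_{H,N}=(c'_H+o(1))\,\E[fYX']
\end{equation}
for a constant $c_H'>0$.

We next integrate by parts in one weight. For $j\ge0$ define $v_j(u)=0$ if $u\notin\cS$, and for $u\in\cS$ define
\[
v_j(u)=\frac1{\rho(u)}\int_{w>u}h_j\,d\mu\quad\text{if }u>0,\qquad v_j(u)=-\frac1{\rho(u)}\int_{w<u}h_j\,d\mu\quad\text{if }u<0 .
\]
Then $\int|v_j|\,d\mu\le\|h_j\|_\infty\int|w|\,d\mu<\infty$. Regard $f$ as a function of $A_e$, with the other weights fixed. Since $\cS$ has full Lebesgue measure in $I$, Fubini's theorem gives
\[
\E_e[f\chi_{e,j}]=p_e'\int\{f(w)-f(0)\}h_j(w)\,\mu(dw)=p_e'\int\partial_ef(u)\,v_j(u)\,\mu(du),
\]
where $p'_e=p_e(1-p_e)$ if $j=0$ and $p'_e=p_e$ otherwise. Let $v_j^M=v_j1\{|v_j|\le M\}$ and $\varepsilon'_M=\int|v_j-v_j^M|\,d\mu$, so that $\varepsilon'_M\to0$. Uniformly in the other weights,
\begin{equation}\label{ibp}
\big|\E_e[f\chi_{e,j}]-\E_e[\partial_ef\;v_j^M(A_e)]\big|\le CN^{-1}(\varepsilon'_M+N^{-1}).
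\end{equation}

Fix an edge $e_0$ of $T$ and apply \eqref{ibp} to the pair $\phi(e_0)$ in each term of $Y$. This replaces $fY$ by
\[
Y^M=\frac1N\sum_\phi\partial_{\phi(e_0)}f\;v^M_{j(e_0)}(A_{\phi(e_0)})\prod_{e\ne e_0}\chi_{\phi(e),j(e)} .
\]
To bound the error, use $|\chi_{e,j}|\le C(\xi_e+N^{-1})$. It follows that $N^{-2}\sum_\phi\prod_{e\ne e_0}|\chi_{\phi(e),j(e)}|$ is at most a constant times a finite sum of products of tree counts, each count divided by $N$. It is therefore bounded in $L^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{YM}
\big|\E[fYX']-\E[Y^MX']\big|\le C(\varepsilon'_M+N^{-1}),
\end{equation}
with $C$ independent of $M$.

We claim that $Y^M$ converges in $L^2$ to a constant $y_M$. Write $\chi_{e,j}=\xi_eh_j(A_e)-p_e1\{j=0\}$ and expand the product. A term of the expansion is specified by the set $D$ of edges of $T$ on which the second summand is taken. It carries a constant times $N^{-1-|D|}$. Deleting $D$ from $T$ leaves $|D|+1$ subtrees, some of which may be single nodes. We may drop the requirement that their images be disjoint, at a cost of $O_P(1/N)$, by the counting facts. The term then becomes a constant times a product of $|D|+1$ factors. Each factor is $N^{-1}$ times a sum of bounded terms over the embeddings of one subtree in the graph that $G$ induces on $U$.

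Consider the factor for a subtree $T'$. Given $A$, its mean is $2^{-\nv(T')}+o(1)$ times the same expression over all of $G$. Its conditional variance is $O_P(1/N)$, because the events that two disjoint copies lie in $U$ have covariance $O(1/N)$. If $T'$ does not contain $e_0$, the expression over $G$ converges in probability to a constant by the counting facts. If $T'$ contains $e_0$, it equals $F_N(\partial f)$ for a pattern, and converges by assumption. So $Y^M$ converges in probability to a constant. Its moments are bounded, which proves the claim.

If $H_1$ is not empty, then $\E X'=0$ and $\E X'^2=1$. Hence $\E[Y^MX']=\E[(Y^M-y_M)X']\to0$. Letting $M\to\infty$ in \eqref{YM} and using \eqref{alphaY} gives $\alpha_{H,N}\to0$. If $H_1$ is empty, \eqref{YM} gives $\limsup_N|\E[fY]-y_M|\le C\varepsilon'_M$ for every $M$. So $\E[fY]$ is a Cauchy sequence, and $\alpha_{T,N}$ converges to a limit $\alpha_T$.

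\paragraph{Step III: tree counts are jointly normal.}
Let $T_1,\dots,T_k$ be decorated trees, and expand $\E[X_{T_1}\cdots X_{T_k}]$ as a sum over $k$-tuples of copies. A tuple contributes only if every edge of its union $H$ is used at least twice. Then every component of $H$ contains at least two copies, so $\nv(H)-\ned(H)\le k/2$. The tuples with a given overlap structure contribute $O(N^{\nv(H)-\ned(H)-k/2})$ in total. This tends to zero unless the copies form node-disjoint pairs with identical edge sets. By orthogonality, the indices within each pair must agree as well. Each pairing of equal decorated trees contributes $1+o(1)$.

These limits are the joint moments of independent standard normal variables. So any finite family of distinct $X_T$ converges to such variables. Together with \eqref{tight} and Step II, this proves the theorem for $g=0$, with
\[
\sigma^2=\sum_T\alpha_T^2 .
\]
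For general $g$, the centered sum $\sum_eg(A_e)$ equals $\sum_j\langle g,h_j\rangle_\mu\sum_e\chi_{e,j}$. Its coefficients in \eqref{expand} are carried by single edges, converge, and satisfy \eqref{tight}. The same argument therefore applies to $\tilde f_N$. \qed

\subsection{Proofs of Theorem~\ref{thm:clt} and Corollary~\ref{cor:er}}

The function $L_N$ is invariant, and $\max(a,b)$-Lipschitz in each weight. In each weight it is piecewise linear with finitely many pieces. So, almost surely, it is differentiable in $A_e$ for every $e$ with $A_e\in\cS$. For these edges $\partial_eL_N=\ell_e(x^*)$, where $x^*$ is any minimizer. Hence $F_N(\partial L_N)=F_N(\ell(x^*))$, which converges by Theorem~\ref{thm:local}. Theorem~\ref{thm:crit}, applied to multiples of $L_N$ with $g$ linear, gives the limits in Theorem~\ref{thm:clt}.

For the lower bounds on the variances we use $\Var f\ge\Cov(f,|G|)^2/\Var|G|$, where $\Var|G|\sim Nd/2$, and the identity
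\[
\Cov(f,|G|)=\sum_e(1-p_e)\,\E\big[f-f|_{A_e=0}\big].
\]
Under (C3)(i) we have $L_N-L_N|_{A_e=0}\ge A_e\ell_e(x^*)\ge0$. So $\Cov(L_N,|G|)\ge(1-o(1))\E L_N$. Since $L_N/N$ is bounded in $L^2$, we have $\E L_N/N\to\lambda$, and $\sigma^2\ge2\lambda^2/d$ follows.

In Corollary~\ref{cor:er} take $a=b=1$. The quantities in (a) and (b) equal $W-L_N$, with free sizes and with $J_N=\{\lfloor N/2\rfloor\}$ respectively. The quantity in (c) has the same law as $W-2L_N$ with free sizes. It remains to show that each covariance with $|G|$ is at least a positive multiple of $N$.

In (a), adding an edge of weight $w$ never decreases the optimum. In (c), it does not decrease the optimum on average over $w$, by Jensen's inequality. In both cases it increases the optimum by $|w|$ if one endpoint was isolated, and this has probability bounded away from zero. In (b), adding an edge across an optimal bisection increases the optimum by $w$, and there are at least $\lfloor N^2/4\rfloor-|G|$ such vacant pairs. The required bounds follow. \qed

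\subsection{Proof of Theorem~\ref{thm:zw}}

\paragraph{Step I: normality.}
Let $\ell'_e(x)$ be $\ell_e(x)$ with coefficients $(N-1)/(m_x-1)$ and $(N-1)/(n_x-1)$. Let $L'_N$ be the minimum of $\sum_eA_e\ell_e'(x)$ over the partitions allowed in (a) or (b), and let $x^*$ be a minimizer. The coefficients are bounded on these partitions. The factor in braces in \eqref{Zw} is $1+O(1/N)$, and $Q'=Q+O_P(1)$. Hence
\[
\hat Z_N=(L'_N-W)/\sqrt Q+o_P(1).
\]

Let $\lambda(r)$ be the limit in Theorem~\ref{thm:local} for $a=1/r$, $b=1/(1-r)$ and $r_1=r_2=r$. Let $\omega$ and $q$ be the limits of $W/N$ and $Q/N$, and put $\zeta(r)=(\omega-\lambda(r))/\sqrt q$. In case (a), $x^*$ satisfies \eqref{near} for these parameters.

In case (b), exchange the groups if necessary so that $m_{x^*}\le N/2$. By \eqref{repair}, the minimum at group size $m$ is Lipschitz in $m\in[r_0N,(1-r_0)N]$, with constant $CW/N$. So $\lambda(\cdot)$ is continuous, and the normalized minima converge to it uniformly on $[r_0,1-r_0]$, in probability. Uniqueness of the maximizer gives $m_{x^*}/N\to r$ in probability, and \eqref{near} holds again.

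In both cases $F_N(\partial L'_N)=F_N(\ell'(x^*))=F_N(\ell(x^*))+o_P(1)$, which converges by Theorem~\ref{thm:local}. By Theorem~\ref{thm:crit} and the Cram\'er--Wold device, $(L'_N,W,Q)$ is jointly asymptotically normal on the scale $\sqrt N$. Put
\[
z_N=\frac{\E L'_N-\E W}{\sqrt{\E Q}},\qquad\gamma=\frac{\omega-\lambda(r)}{2q},\qquad f=L'_N-W+\gamma Q .
\]
Then $z_N/\sqrt N\to-\zeta(r)$, and a Taylor expansion gives
\[
\hat Z_N-z_N=\frac{f-\E f}{\sqrt{Nq}}+o_P(1)\Rightarrow\mathcal N(0,s^2),\qquad s^2=\lim_{N\to\infty}\frac{\Var f}{Nq}.
\]

\paragraph{Step II: $\zeta(r)>0$.}
For a uniformly random partition with $m_N$ ones, $\sum_eA_e\ell'_e(x)$ has conditional mean $W$. For small $\varepsilon>0$, the graph $G$ has order $N$ isolated edges of weight greater than $\varepsilon$. The random partition puts order $N$ of them inside each group, with probability tending to one. Pair such an edge in the first group with one in the second, and exchange one endpoint of each. This keeps the group sizes and cuts both edges. Doing so for order $N$ disjoint pairs lowers the criterion by order $N$. Hence $\lambda(r)<\omega$.

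\paragraph{Step III: $s^2>0$.}
Choose $\varepsilon>0$ with $(\varepsilon,2\varepsilon)\subset I$ and $8\gamma\varepsilon\le1$. Let $\bar w$ and $v>0$ be the mean and variance of $\mu$ conditioned on $(\varepsilon,2\varepsilon)$. Fix $k\ge2$. Consider the components of $G$ that are stars with $k$ edges, all with weights in $(\varepsilon,2\varepsilon)$. Let $n$ be their number and $\mathcal D$ the set of their edges. Then $\E n$ is of order $N$. Given $G$, $\mathcal D$ and the other weights, the weights on $\mathcal D$ are independent with the conditioned law. Put $Y=\sum_{e\in\mathcal D}(A_e-\bar w)$, so that $\E Y=0$ and $\E Y^2=kv\,\E n$.

The function $w-\gamma w^2$ has derivative at least $1/2$ on $(\varepsilon,2\varepsilon)$. Therefore
\begin{equation}\label{cov1}
\E[(W-\gamma Q)Y]\ge\tfrac12kv\,\E n .
\end{equation}

Each star can be cut completely, with either $1$ or $k$ of its nodes in the first group. So we can modify $x^*$ to cut all the stars while changing the size of the first group by at most $n+k$. We then restore the size by \eqref{repair}. Since $x^*$ is optimal,
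\[
\sum_{e\in\mathcal D}A_e\ell'_e(x^*)\le C(n+k)W/N ,
\]
with $C$ independent of $k$. The right side has expectation $(C\omega+o(1))\E n$.

For $e\in\mathcal D$, let $A'_e$ be a conditionally independent copy of $A_e$. Raising the weight from $A_e$ to $A'_e$ increases $L'_N$ by at most $(A'_e-A_e)\ell'_e(x^*)$. By exchangeability of $A_e$ and $A'_e$,
\begin{equation}\label{cov2}
\E[L'_NY]\le\E\sum_{e\in\mathcal D}(A'_e-A_e)_+^2\,\ell'_e(x^*)\le\varepsilon\,\E\sum_{e\in\mathcal D}A_e\ell'_e(x^*)\le(C\omega\varepsilon+o(1))\,\E n .
\end{equation}
For a large fixed $k$, \eqref{cov1} and \eqref{cov2} give $\E[fY]\le-\E n$ for all large $N$. The Cauchy--Schwarz inequality then gives $\Var f\ge\E n/(kv)$, which is of order $N$. \qed

\appendix
\section{A note on unweighted networks}\label{app}

The density in (C1) was used in Lemma~\ref{lem:shift} and in the integration by parts \eqref{ibp}. It cannot be dropped from Theorem~\ref{thm:clt}. The following example chooses a core of given size so as to leave the fewest edges in the periphery.

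\begin{proposition}
Let $G$ be an unweighted Erd\H{o}s--R\'enyi graph with edge probability $d/N$, where $0<d<1$, and take $a=0$ and $b=1$. There are integers $m_N$ with $m_N/N\to r\in(0,1)$ such that, for $J_N=\{m_N\}$, the sequence $(L_N-\E L_N)/\sqrt N$ converges neither to a normal law nor to a constant.
\end{proposition}

\begin{proof}
Let $\tau_N$ be the size of a minimum vertex cover, which is $N$ minus the independence number. \citet{Pittel} proved that, for $d<1$, the independence number is asymptotically normal, with centering and variance proportional to $N$. Let $m_N$ be an integer median of $\tau_N$. Then $m_N/N$ converges, and the limit lies in $(0,1)$ because $G$ has order $N$ isolated edges. Also, $(\tau_N-m_N)/\sqrt N$ has a centered nondegenerate normal limit.

Here $L_N$ is the least number of edges left uncovered by $m_N$ nodes. It is zero when $\tau_N\le m_N$, which has probability at least $1/2$. This excludes a nondegenerate normal limit. On the other hand, $L_N\ge\tau_N-m_N$, since one more node for each uncovered edge completes a cover. So $\mathbb P(L_N\ge\sqrt N)$ stays bounded away from zero, which excludes a constant limit.
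\end{proof}

\end{document}
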